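# How many efficient solutions can a competitive location and design problem have?

Claude

*Autonomous unpublished manuscript*

## Abstract

A new facility chooses its site and its quality so as to win consumers from fixed competitors. Plastria and Carrizosa reduced profit maximisation in this model to a search among the efficient trade-offs between quality and captured demand. In the plane, with convex distances and a convex feasible region, there are $O(n^3)$ of these for $n$ consumers. We show that for Euclidean distances and gravity attraction this order is attained, even if one counts only the trade-offs that maximise a linear profit.

We then determine when a polynomial bound extends to all symmetric planar travel times, including road networks and regions with barriers. The consumers are assumed to share an attraction function that is continuously differentiable with nonvanishing partial derivatives. If it has the form $\Phi(g(\text{quality})-\text{distance})$, there are at most $n^3$ efficient trade-offs. For every other such function, gravity attraction included, there can be $2^{n-2}$, each of them optimal for some linear profit. One competitor suffices, and the distance can be within a factor $1+\varepsilon$ of the Euclidean one. The example uses $O(2^n)$ roads. On planar networks with $m$ edges, $n\le m\le 2^{n/2}$, the worst case under gravity attraction is $\Theta(mn^2)$.

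**Keywords:** Competitive location, Facility design, Efficient solutions, Parametric analysis, Planar networks, Lower bounds.

## 1 Introduction

This paper concerns a firm that enters a spatial market with one facility, and decides both where to put it and how good to make it. Each of $n$ consumers goes to the facility that attracts it most, and attraction rises with quality and falls with distance. Since demand brings income and quality is costly, the firm need only consider efficient decisions: those for which no alternative gives more demand at no higher quality, or as much demand at lower quality.

Plastria and Carrizosa (2001) showed that in a convex region of the plane, with distances derived from gauges, each efficient quality level is determined by at most three consumers. This holds for a very wide class of attraction functions and leaves $O(n^3)$ candidates. For gravity attraction and Euclidean distances the candidates can be generated and evaluated in $O(n^3\log n)$ time. The same list yields a full parametric analysis of a linear profit, that is, the optimal decision for every ratio of selling price to cost of quality.

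Our aim is to find out how far these results can be improved. One might first hope for a shorter list, since their numerical example with ten consumers has only twelve efficient solutions, five of which enter the parametric analysis. We show that the parametric analysis alone may need $\lfloor n/3\rfloor^3$ solutions.

One might also hope to drop convexity. Roads and barriers make actual travel times nonconvex, but they often preserve planarity, and planarity by itself is a strong restriction. With any symmetric planar travel time, a facility of fixed quality can capture at most $n^3$ different sets of consumers as its site varies (Remark 16). A facility at a fixed site can capture at most $n+1$ sets as its quality varies. It is thus natural to expect a bound polynomial in $n$ for the joint problem.

Our main result is that this expectation fails, except for one family of attraction functions. Suppose that all consumers use the same continuously differentiable attraction function, with nonvanishing partial derivatives.

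- If the extra distance a consumer accepts for a marginal gain in quality does not depend on the distance already travelled, there are at most $n^3$ efficient trade-offs. This covers linear transport costs and exponential decay.
- In every other case there can be $2^{n-2}$, within a factor four of the trivial upper bound, and all of them appear in the parametric analysis. The example has one competitor and no locational constraint. It differs from the Euclidean plane only by $O(2^n)$ noncrossing roads, on which speed is higher by an arbitrarily small percentage.

For gravity attraction the construction also gives the exact order of growth, $mn^2$, on planar networks with $m$ edges, for $n\le m\le2^{n/2}$.

The reduction of minquantile and maxcovering problems to small minmax problems is due to Carrizosa and Plastria (1995, 1998). Discretisation results for location with quality on networks were given by Suárez-Vega, Santos-Peñate and Dorta-González (2004). We know of no earlier lower bounds for this model of the kind proved here.

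The sets cut out by balls in planar graphs have bounded Vapnik–Chervonenkis dimension, and additive offsets preserve this property; see Chepoi, Estellon and Vaxès (2007), Li and Parter (2019) and Karczmarz and Zheng (2024). That approach would give $O(n^4)$ in the first case above. Our cubic bound uses the structure of bisectors in planar graphs developed by Cabello (2019) and Gawrychowski et al. (2021). It parallels the count of higher order Voronoi regions in Bohler et al. (2015), and we claim no novelty for that technique. Multiplicative weights, which correspond to gravity attraction, were treated for bounded treewidth by Baker et al. (2020).

Such results concern the sets that can be captured at all. A lower bound for efficient solutions needs considerably more, because each set must be cheaper to capture than every heavier set, wherever the facility is placed. We achieve this with a binary counter, in the tradition of exponential examples such as that of Zadeh (1973). We realise the counter through the known principle that Monge matrices are distance matrices of planar graphs, up to additive terms; see Chang and Ophelders (2020). We need, and prove, a version that is sparse and nearly Euclidean.

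Section 2 fixes the model and the terminology. Section 3 treats Euclidean distances. Section 4 contains the exponential example and the result on networks. Section 5 proves the upper bound for the exceptional attraction functions and concludes with the classification.

## 2 The model and its efficient values

Let $X$ be a space with a distance $d$, and let $A$ be a set of $n$ consumers. Consumer $a$ has a site $x_a\in X$, a weight $\omega_a>0$ and a *decisive attraction* $\mu_a$, the highest attraction it feels for an existing facility. As in Plastria and Carrizosa (2001), the $\mu_a$ are data and several consumers may share a site. We say that an instance has *one competitor* if $\mu_a=\mathcal A(\alpha_f,d(x_a,x_f))$ for all $a$, for some site $x_f$ and quality $\alpha_f$. Here $\mathcal A$ is the common attraction function.

A *solution* is a pair $(\alpha,x)$, with quality $\alpha\ge\alpha_0>0$ and site $x$ in a feasible set $S\subseteq X$. Ties go to the new facility, so the captured consumers and their weight are

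$$
Capt(\alpha,x)=\{a\in A:\mathcal A(\alpha,d(x_a,x))\ge\mu_a\},\qquad CW(\alpha,x)=\sum_{a\in Capt(\alpha,x)}\omega_a .
$$

The *value* of the solution is the pair $(\alpha,CW(\alpha,x))$. A value is *efficient* if no other value has a quality at most as high and a weight at least as high. It is *extreme* if, for some $\tau>0$, it is the only value maximising the linear profit $\tau\,CW-\alpha$. Extreme values are efficient, and each takes up one line of the parametric analysis.

Distinct efficient values have distinct weights and hence come from distinct captured sets. There are therefore at most $2^n$ of them. Splitting a consumer into identical consumers of the same total weight changes no value, so an example with at most $n$ consumers gives one with exactly $n$.

Suppose $X\subseteq\mathbb R^2$, and every segment contained in $X$ has a positive travel time, independent of its orientation and additive under subdivision. Let $d(x,x')$ be the infimum of the travel times of polygonal paths in $X$ from $x$ to $x'$. If $d$ is finite we call it a *planar distance*.

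**Examples 1** The following are planar distances.

1. Shortest path distance in a connected planar network with positive edge lengths.
2. Euclidean shortest path distance in a connected polygonal region, whose holes act as barriers.
3. Travel time in an *$\varepsilon$-road plane*. Here $X=\mathbb R^2$, and finitely many segments, the *roads*, are given, meeting only at endpoints. Each road has a constant speed in $[1,1+\varepsilon]$ and may be entered or left anywhere. Elsewhere the speed is 1. Thus
$$\|x-x'\|/(1+\varepsilon)\le d(x,x')\le\|x-x'\|.$$

We call $\mathcal A:[\alpha_0,\infty)\times[0,\infty)\to(-\infty,+\infty]$ *regular* if it is continuous and, for $d>0$, finite and continuously differentiable with $\partial_\alpha\mathcal A>0>\partial_d\mathcal A$. Its *trade-off rate* is the slope of its iso-attraction curves,

$$
v(\alpha,d)=-\frac{\partial_\alpha\mathcal A(\alpha,d)}{\partial_d\mathcal A(\alpha,d)}>0\qquad(d>0).
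$$

A regular function is of *shift type* if $v$ does not depend on $d$.

**Lemma 2** *If $\mathcal A$ is of shift type, then $\mathcal A(\alpha,d)=\Phi(g(\alpha)-d)$ with $g$ and $\Phi$ continuous and strictly increasing.*

**Proof.** Let $g$ be a primitive of $v$. Each curve $\{g(\alpha)-d=s,\ d>0\}$ is connected, because $g$ is increasing. The derivative of $\mathcal A$ along it is $\partial_\alpha\mathcal A+v\,\partial_d\mathcal A=0$. Hence $\mathcal A$ has a constant value $\Phi(s)$ on the curve, for every $s<\sup g$. The function $\Phi$ is continuous and strictly increasing because $\mathcal A(\alpha,\cdot)$ is continuous and strictly decreasing. Since $g(\alpha)<\sup g$, the formula extends to $d=0$ by continuity. □

**Examples 3** For $\lambda>0$, the functions $\alpha-\lambda d$ and $\alpha e^{-\lambda d}$ are of shift type. Gravity attraction $\alpha/d^p$ has $v=d/(p\alpha)$, so it is not of shift type for any $p>0$. Neither is $\alpha/(\lambda+d^2)$. An additive function $\alpha-c(d)$, with $c'$ continuous and positive, is of shift type only when $c$ is affine.

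For $C\subseteq A$, let $\beta(C)$ be the infimum of the qualities of solutions that capture all of $C$. Our examples contain a few very heavy consumers, called *anchors*, which are used as follows.

**Lemma 4** *Let $K\subseteq A$ be nonempty and fix the weights outside $K$. Let $A_0,\dots,A_{N-1}$ be sets containing $K$, among which is every set $Capt(\alpha,x)$ that contains $K$. Write $w_c$ for the weight of $A_c\setminus K$ and $\beta_c=\beta(A_c)$. Suppose that each $\beta_c$ is attained, and that $w_c$ and $\beta_c$ increase strictly with $c$.*

*If every member of $K$ is given a sufficiently large weight $M$, the $N$ pairs $(\beta_c,|K|M+w_c)$ are efficient values. If the slopes $(\beta_{c+1}-\beta_c)/(w_{c+1}-w_c)$ also increase strictly, these values are extreme.*

**Proof.** A solution attaining $\beta_c$ captures exactly some $A_{c'}\supseteq A_c$. Then $w_{c'}\ge w_c$ and $\beta_{c'}\le\beta_c$, so $c'=c$. The listed pairs are therefore values. None dominates another, and every other value of a solution capturing $K$ is dominated by one of them.

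Let $W$ be the total weight outside $K$. A solution that misses a member of $K$ has weight at most $(|K|-1)M+W$. For $M>W$ it dominates no listed pair.

If the slopes increase, choose $\tau_c>0$ above all slopes to the left of $c$ and below all slopes to its right. Among values of solutions capturing $K$, the $c$-th pair is then the only maximiser of $\tau_cCW-\alpha$. It also beats all remaining solutions once $\tau_c(M-W)>\beta_c$. □

## 3 Euclidean distances

Three towns, each with several groups of consumers, already produce cubically many values.

**Theorem 5** *Let $d$ be the Euclidean distance, $S=\mathbb R^2$ and $n\ge3$.*

1. *For gravity attraction with any exponent $p>0$, some instance has at least $\lfloor n/3\rfloor^3$ extreme values.*
2. *For any attraction of shift type, some instance has at least $\lfloor n/3\rfloor^3$ efficient values.*

**Proof.** Identify the plane with $\mathbb C$, let $\zeta$ be a primitive cube root of unity, and put $q=\lfloor n/3\rfloor$. Fix $\bar\alpha>\alpha_0$ and a small $\delta>0$. Take $G(\alpha)=\log\alpha$ and $F(d)=p\log d$ in case 1, and $G=g$ and $F(d)=d-1$ in case 2.

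For $i=0,1,2$, place consumers $(i,l)$, $0\le l<q$, at $\zeta^i$. Choose their decisive attractions so that $(i,l)$ is captured exactly when

$$
G(\alpha)\ge G(\bar\alpha)+\delta lq^i+F(|x-\zeta^i|).
$$

Let $K$ consist of the three consumers $(i,0)$, and give each other consumer $(i,l)$ the weight $q^i$. A captured set containing $K$ has the form $A_c=\{(i,l):l\le l_i\}$, where $c=l_0+l_1q+l_2q^2$. We have $w_c=c$ and

$$
G(\beta_c)-G(\bar\alpha)=\min_x\max_i\big(\delta l_iq^i+F(|x-\zeta^i|)\big). \tag{1}
$$

Every $x$ satisfies $|x-\zeta^i|\ge1+|x|/2$ for some $i$. So the minimum is attained, and comparison with $x=0$ shows that a minimiser is $O(\delta)$.

The gradients of the three terms at $0$ are $-F'(1)\zeta^i$, and these are affinely independent. By the inverse function theorem there is a point of size $O(\delta)$ at which the three terms are equal. The maximum is always at least the mean, and equals it at that point. Hence (1) differs from $\delta c/3$ by at most the largest value of $|\sum_iF(|x-\zeta^i|)|$ on a disc of radius $O(\delta)$ about $0$.

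In case 2 this sum is $O(|x|^2)$, since the gradients add up to zero. So $\beta_c$ increases strictly with $c$ for small $\delta$.

In case 1 the sum equals $p\log|1-x^3|=O(|x|^3)$, and so

$$
\beta_c=\bar\alpha e^{\delta c/3}+O(\delta^3).
$$

For small $\delta$ the first differences are positive, and so are the second differences $\bar\alpha\delta^2/9+O(\delta^3)$. Lemma 4 gives both statements. □

The $O(n^3\log n)$ method of Plastria and Carrizosa (2001, Section 4.2) is thus within a logarithmic factor of the best possible, both for listing the efficient values and for the parametric analysis.

## 4 Nearly Euclidean distances

The example has consumers $1,\dots,k$, which act as the bits of a counter, and two anchors $0$ and $*$. The anchors are joined by many nearly equally fast routes, and confine the facility to the vicinity of these routes. For $0\le j<2^k$, route $j$ will be the best place from which to capture the consumers given by the binary digits of $j$. We first prescribe the small differences between the routes and then realise them in the plane.

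### 4.1 A binary counter

Fix $k\ge1$, numbers $u_0>u_1>\dots>u_k>0$ and a parameter $\kappa\in\{0,1\}$. Put $N=2^k$ and let $Q\ge2$ be an integer. For $0\le j<N$, write $j=\sum_{i=1}^kj_i2^{i-1}$ with $j_i\in\{0,1\}$, and define

$$
C_j=\{i:j_i=1\},\qquad W_j=\sum_{i=1}^kj_iQ^i,\qquad t_j=W_j+\kappa\,(W_j/W_{N-1})^2 .
$$

Both $W_j$ and $t_j$ increase strictly with $j$, and $W_j\le t_j\le W_j+1$. Given $\bar t>W_{N-1}+1$, set

$$
\begin{aligned}
L(j,0)&=u_0t_j &&(j<N),\\
L(j,a)&=u_a\Big(Q^a+\sum_{i>a}j_iQ^i\Big)+Q^a-\sum_{i\le a}j_iQ^i &&(j<N,\ 1\le a\le k),\\
L(N,a)&=u_a\bar t &&(0\le a\le k).
\end{aligned}
$$

The number $L(j,a)$ will be the delay of consumer $a$ on route $j$. The extra route $N$ will carry the competitor.

**Lemma 6** *If $Q$, and then $\bar t$, are chosen large enough, the following hold.*

1. *If $j<N$ and $a\in C_j$, then $L(j,a)\le u_aW_j$.*
2. *If $j<c<N$, then $L(j,a)\ge u_a(W_c+1)$ for some $a\in C_c$.*
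3. *For $0\le a<k$ there is a nondecreasing function $\Delta_a$ on $\{0,\dots,2^{k-a}\}$ such that*
$$L(j,a)-L(j,a+1)=\Delta_a(\lfloor j/2^a\rfloor)\qquad(0\le j\le N).$$

**Proof.** If $j_a=1$, the bracket in $L(j,a)$ is at most $W_j$ and the remaining terms have a nonpositive sum. This gives part 1.

For part 2, let $a$ be the highest position in which $j$ and $c$ differ, so that $c_a=1$ and $j_a=0$. With $R=\sum_{1\le i<a}Q^i\le2Q^{a-1}$ we have

$$
L(j,a)\ge u_a(W_c-R)+Q^a-R.
$$

This is at least $u_a(W_c+1)$ for large $Q$.

For part 3, first let $j<N$. Up to a term independent of $j$, the difference equals

$$
(u_a+1)Q^{a+1}j_{a+1}+(u_a-u_{a+1})\sum_{i>a+1}Q^ij_i , \tag{2}
$$

plus, when $a=0$, the nondecreasing term $u_0(t_j-W_j)$. Expression (2) involves only the digits of $\lfloor j/2^a\rfloor$. For large $Q$ each of its coefficients exceeds the sum of the preceding ones, so it increases with $\lfloor j/2^a\rfloor$.

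Finally, $j=N$ is the only index with $\lfloor j/2^a\rfloor=2^{k-a}$. The difference there is $(u_a-u_{a+1})\bar t$, which is the largest one for large $\bar t$. □

Part 3 is a Monge condition, and it is what permits a planar realisation. It is the only part that needs the $u_a$ to be distinct.

**Example 7** Take $k=2$, $(u_0,u_1,u_2)=(3,2,1)$, $Q=10$ and $\kappa=0$. The ratios $L(j,a)/u_a$ for $j<N$ are as follows.

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|
| $a=0$ | 0 | 10 | 100 | 110 |
| $a=1$ | 15 | 10 | 115 | 110 |
| $a=2$ | 200 | 190 | 100 | 90 |

An entry should be read as the quality, on a suitable scale, needed on route $j$ to capture $a$ together with $*$. The sets $\{0\}$, $\{0,1\}$, $\{0,2\}$ and $\{0,1,2\}$ first become available at 0, 10, 100 and 110, each on its own route.

### 4.2 A road system

Let positive numbers $D_a$ and $v_a$ be given for $a\in\{0,\dots,k,*\}$, with $v_0>\dots>v_k$. Apply Lemma 6 with $u_a=v_a+v_*$.

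We define a directed graph. It has nodes $(a,i)$ for $0\le a\le k$ and $0\le i\le2^{k-a}$, and those with first index $a$ form *row* $a$. It also has the consumer sites $x_0,\dots,x_k,x_*$, and nodes $s_j,s_j'$ for $0\le j\le N$. Put

$$
H_a(i)=L(2^ai,a)-L(2^ai,k).
$$

By part 3 of Lemma 6, $H_a(i)-H_{a+1}(\lfloor i/2\rfloor)=\Delta_a(i)$. The arcs and their *delays*, which may be negative, are as follows.

| Arc | Delay |
|---|---|
| $x_a\to(a,0)$ | $H_a(0)$ |
| $(a,i-1)\to(a,i)$ | $H_a(i)-H_a(i-1)$ |
| $(a+1,\lfloor i/2\rfloor)\to(a,i)$ | $0$ |
| $(0,j)\to s_j$ | $L(j,k)$ |
| $s_j\to s_j'$ and $s_j'\to x_*$ | $0$ |

There are $7N+2k+1$ arcs.

**Lemma 8** *For $0\le a\le k$, the least total delay of a directed path from $x_a$ to $s_j$ is $L(j,a)$.*

**Proof.** Such a path enters each row $b<a$ at some node $(b,i_b)$. The quantity $2^bi$ attached to node $(b,i)$ never decreases along an arc, so $i_b\le\lfloor j/2^b\rfloor$. Telescoping the values of $H$ shows that the delay of the path is

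$$
H_0(j)-\sum_{b<a}\Delta_b(i_b)+L(j,k)\ \ge\ L(j,0)-\sum_{b<a}\Delta_b(\lfloor j/2^b\rfloor)=L(j,a).
$$

Equality holds for the path that follows row $a$ up to $(a,\lfloor j/2^a\rfloor)$ and then descends through the nodes $(b,\lfloor j/2^b\rfloor)$. □

We now draw the graph. Given $\varepsilon>0$, let $[z,y]$ denote the point with Cartesian coordinates $((1+\varepsilon/2)z,\ \varepsilon'y)$, where $\varepsilon'>0$ is fixed below. Put $h=\frac14\min\{D_0,\dots,D_k,D_*\}$.

Row $a$ is drawn on the line

$$
z=-2h-h\,\frac{N-y+a}{N+k},
$$

with node $(a,i)$ at $y=2^ai$. These nodes have $-3h\le z\le-2h$. The site $x_a$ is the point of the same line with $z=-D_a$. Finally,

$$
s_j=[-h,j],\qquad s_j'=[h,j],\qquad x_*=[D_*,0].
$$

All arcs are drawn as segments, and $z$ increases strictly along each of them.

No two arcs cross. The rows lie on parallel lines, and the arcs between consecutive rows respect the order of the nodes. The paths $(0,j)\to s_j\to s_j'$ are horizontal, at distinct heights, and leave row 0 on the side away from the other rows. The arcs into $x_*$ are the only ones in $z>h$.

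Let $z_e>0$ be the increase of $z$ along arc $e$, and let $\ell_e$ be its delay. Fix $\varepsilon'$ so small that the Euclidean length of each arc is less than $(1+\varepsilon)z_e$. That length is at least $(1+\varepsilon/2)z_e$. Make each arc a two-way road of constant speed, with travel time

$$
z_e+\delta\ell_e .
$$

For small $\delta>0$ all speeds lie between 1 and $1+\varepsilon$, so we have an $\varepsilon$-road plane. The roads alone form a planar network. From now on everything except $\delta$ is fixed, and $d$ denotes the distance in either of these two spaces.

**Lemma 9** *For all sufficiently small $\delta$, consider the inequalities*

$$
d(x_a,x)\ge D_a+z+\delta L(j,a)\quad(0\le a\le k),\qquad d(x_*,x)\ge D_*-z \tag{3}
$$

*at a point $x=[z,y]$ of the space.*

1. *If $y=j\in\{0,\dots,N\}$ and $|z|\le h/4$, they all hold with equality.*
2. *If $d(x_0,x)\le D_0+h/4$ and $d(x_*,x)\le D_*+h/4$, they all hold for some $j\in\{0,\dots,N\}$.*

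**Proof.** The upper bounds in part 1 follow from Lemma 8 by travelling along the roads. It suffices to prove the lower bounds in the plane, where distances are no larger than in the network.

Call a function $\Psi$ on the plane *admissible* if it is 1-Lipschitz for the Euclidean distance and, between any two points of one road, changes by at most the travel time along that road. Summing over the pieces of a polygonal path gives $d(x,x')\ge|\Psi(x)-\Psi(x')|$.

The function $\max\{z,-h\}$ is admissible, because all arcs with nonzero delay lie in $z\le-h$. Hence

$$
d(x_*,x)\ge D_*-\max\{z,-h\}. \tag{4}
$$

Now fix $a\in\{0,\dots,k\}$. For a node with $z\le-h$, let $\psi$ be the least delay of a directed path reaching it from one of $x_0,\dots,x_k$, where a penalty is added if the path does not start at $x_a$. With a large enough penalty, Lemma 8 gives $\psi(s_j)=L(j,a)$. Also $\psi(x_a)=0$, and $\psi$ increases by at most $\ell_e$ along any arc $e$ in $z\le-h$. Extend $\psi$ affinely along these arcs.

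On the half-plane $z\ge-h$, let $\psi$ depend on $y$ only. It equals $L(j,a)$ at $y=j$, and $\max_iL(i,a)$ at the half-integers between $0$ and $N$. It is interpolated linearly between these points and is constant for $y\le0$ and for $y\ge N$. Thus $\psi\ge L(j,a)$ whenever $j$ is an element of $\{0,\dots,N\}$ nearest to $y$.

The function $\psi$ is bounded, continuous and piecewise affine on the union of a half-plane and finitely many segments, so it is Lipschitz. Extend it to a Lipschitz function on the plane. It does not depend on $\delta$. For small $\delta$ the function

$$
\Psi=\min\{z+\delta\psi,\ h/2\}
$$

is admissible, for the following reasons.

- The Lipschitz constant of $z$ is $1/(1+\varepsilon/2)<1$, so $\Psi$ is 1-Lipschitz.
- On an arc $e$ in $z\le h$, the function $z+\delta\psi$ is affine, with a total increase between $0$ and $z_e+\delta\ell_e$.
- On $z\ge h$ the function $\Psi$ is constant.

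Since $\Psi(x_a)=-D_a$, we obtain, for $z\ge-h$ and $j$ nearest to $y$,

$$
d(x_a,x)\ge D_a+\min\{z+\delta L(j,a),\ h/2\}. \tag{5}
$$

The index $j$ does not depend on $a$.

Take $\delta$ so small that $\delta|L(j,a)|\le h/8$ for all $j$ and $a$. Then (4) and (5) give part 1. In part 2, (4) forces $z\ge-h/4$, and (5) with $a=0$ forces $z+\delta L(j,0)\le h/4$. Hence $z+\delta L(j,a)\le h/2$ for every $a$, and (3) follows. □

We say that $x$ *serves $a$ at level $t$* if $d(x_a,x)\le D_a+\delta v_at$. For $0\le c<N$, put $A_c=C_c\cup\{0,*\}$.

**Lemma 10** *For all sufficiently small $\delta$, the least level at which one point serves all of $A_c$ is $t_c$. Moreover, the point $x_f=[-\delta v_*\bar t,N]$ satisfies $d(x_a,x_f)=D_a+\delta v_a\bar t$ for every consumer $a$, including $*$.*

**Proof.** The statement on $x_f$ follows from part 1 of Lemma 9 and $L(N,a)=u_a\bar t$. Likewise the point $[-\delta v_*t_c,c]$ serves $A_c$ at level $t_c$, because $L(c,a)\le u_at_c$ for $a\in C_c\cup\{0\}$.

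Suppose that $x$ serves $A_c$ at a level $t<t_c$. For small $\delta$, part 2 of Lemma 9 applies. Adding the inequalities (3) for $a$ and for $*$ eliminates $z$ and gives

$$
L(j,a)\le u_at\qquad(a\in C_c\cup\{0\}).
$$

If $j\ge c$, the case $a=0$ yields $t\ge t_c$. If $j<c$, part 2 of Lemma 6 yields $t\ge W_c+1\ge t_c$. Both contradict $t<t_c$. □

### 4.3 Exponentially many efficient values

It remains to translate levels into qualities.

**Theorem 11** *Let $\mathcal A$ be regular and not of shift type, and let $n\ge3$ and $\varepsilon>0$. In each of the following classes of spaces there is an instance with $n$ consumers, one competitor and $S=X$ that has at least $2^{n-2}$ extreme values:*

1. *$\varepsilon$-road planes with $O(2^n)$ roads;*
2. *planar networks with $O(2^n)$ edges;*
3. *polygonal regions with Euclidean shortest path distance.*

**Proof.** Put $k=n-2$. By continuity there is $\bar\alpha>\alpha_0$ for which $v(\bar\alpha,\cdot)$ is not constant. Its range is then an interval of positive length. We can therefore choose $D_0,\dots,D_k>0$ such that the numbers $v_a=v(\bar\alpha,D_a)$ decrease strictly. Let $D_*=1$ and $v_*=v(\bar\alpha,1)$, and carry out the construction of Section 4.2 with $\kappa=1$.

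We treat cases 1 and 2 together. Place the competitor at $x_f$, with quality $\bar\alpha+\delta\bar t$. By Lemma 10,

$$
\mu_a=\mathcal A(\bar\alpha+\delta\bar t,\ D_a+\delta v_a\bar t).
$$

By the definition of $v_a$, for fixed real $s$ and $t$ we have, as $\delta\to0$,

$$
\mathcal A(\bar\alpha+\delta s,\ D_a+\delta v_at)-\mu_a=\delta\,(s-t)\,\partial_\alpha\mathcal A(\bar\alpha,D_a)+o(\delta). \tag{6}
$$

Fix $\eta>0$ and let $\delta$ be small. By (6) and monotonicity, a point serving $A_c$ at level $t_c$ captures $A_c$ with quality $\bar\alpha+\delta(t_c+\eta)$. In the other direction, a point capturing $A_c$ with quality at most $\bar\alpha+\delta(t_c-2\eta)$ would serve it at level $t_c-\eta$, which Lemma 10 excludes. Consequently

$$
\beta_c:=\beta(A_c)=\bar\alpha+\delta t_c+o(\delta). \tag{7}
$$

This infimum is attained. Indeed, $\beta_c$ is below the competitor's quality, and a solution of at most that quality can capture $*$ only within distance $d(x_*,x_f)$ of $x_*$. The solutions of at most that quality which capture $A_c$ thus form a compact set.

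Give consumer $a\in\{1,\dots,k\}$ the weight $Q^a$, and let $K=\{0,*\}$. The sets $A_c$ are all the subsets of $A$ containing $K$, and $w_c=W_c$. By (7),

$$
\frac{\beta_{c+1}-\beta_c}{W_{c+1}-W_c}=\delta\Big(1+\frac{W_c+W_{c+1}}{W_{N-1}^2}\Big)+o(\delta).
$$

For small $\delta$ these finitely many slopes are positive and strictly increasing. Lemma 4 gives $N=2^{n-2}$ extreme values.

For case 3, shrink the drawing by the factor $1+\varepsilon$, so that every edge becomes shorter than its travel time. Replace the edges by thin noncrossing zigzags whose lengths equal the travel times. Euclidean path length in the resulting plane graph $G$ is the network distance $d$.

Let $X_\rho=G+[-\rho,\rho]^2$, with shortest path distance $d_\rho$. On $G$ we have $d_\rho\le d$. If $x_\rho\in X_\rho$ converges to $x$ as $\rho\to0$, then $x\in G$ and

$$
\liminf d_\rho(x_a,x_\rho)\ge d(x_a,x),
$$

by the Arzelà–Ascoli theorem and lower semicontinuity of length. For fixed $\delta$, the least levels and the distances to $x_f$ in Lemma 10 are therefore the limits of their counterparts in $X_\rho$. Choose $\rho=\rho(\delta)$ so that all these errors are at most $\delta^2$. Then (6) and (7) remain valid, and the argument ends as before. □

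**Remark 12** Theorem 8 of Plastria and Carrizosa (2001) shows that, in the convex case, an efficient quality above $\alpha_0$ equals $\beta(T)$ for a set $T$ of at most three consumers. In the present example, $\beta(T)<\beta(A)$ whenever $T$ omits one of $1,\dots,k$. The efficient quality $\beta(A)$ thus needs at least $n-2$ consumers to determine it. Widely differing weights cannot be avoided in such an example, since integer weights of total $W$ allow at most $W+1$ efficient values.

### 4.4 Networks of a given size

The network of Theorem 11 is large, and the next result shows that it has to be. The upper bound is the usual argument with pairs of consumers on each edge. The lower bound shows that, under gravity attraction, planarity does not improve its order, even for networks of linear size.

**Theorem 13** *Consider $n$ consumers at vertices of a connected network with at most $m$ edges, $m\ge1$, all points of the network being feasible.*

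1. *For regular attraction there are at most $m(n^2+2n)+1$ efficient values.*
2. *Let $n\ge32$ and $n\le m\le2^{n/2}$. For gravity attraction with any exponent $p>0$, some instance on a planar network has at least $mn^2/2^{11}$ efficient values. For $p>1$, that many values are extreme.*

**Proof.** For part 1, fix an edge. The points of the edge at which quality $\alpha$ captures $a$ form the union of two closed intervals, possibly empty, one starting at each endpoint. Both grow with $\alpha$.

Let $(\alpha,x)$ have an efficient value, with $\alpha>\alpha_0$ and $x$ on the edge. For each captured consumer select one of its intervals containing $x$. At any lower quality the selected intervals have no common point. So one of them is empty, or two from opposite ends are disjoint. By finiteness and monotonicity, one such interval or pair works for all lower qualities, and it determines $\alpha$. There are at most $2n+n^2$ choices per edge.

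For part 2, put $k=\lfloor\log_2(m/16)\rfloor$ and $q=\lfloor n/4\rfloor$. Take the network of Section 4.2 with

$$
\kappa=0,\qquad D_*=1,\qquad 2\ge D_0>\dots>D_k\ge1,\qquad v_a=D_a,
$$

so that $2\le u_a\le3$. Fix $\bar\alpha>\alpha_0$, set $\mu_a=\bar\alpha/D_a^p$, and write qualities as $\alpha=\bar\alpha(1+\delta t)^p$ with $t>-1/\delta$. Consumer $a$ is then captured exactly when it is served at level $t$. The weights are $Q^a$ for $1\le a\le k$ and $M$ for the anchors.

We add two families of consumers at the ends of new pendant edges. Each has the decisive attraction of the anchor to which it is attached.

- For $1\le i<q$, a consumer of weight $1/q$ is attached to $x_0$ by an edge of length $\delta u_0i/q$.
- For $1\le l<q$, a consumer of weight $1/q^2$ is attached to $x_*$ by an edge of length $\delta u_0l/q^2$.

There are now $k+2q\le n$ consumers and at most $8N+2q\le m$ edges. The added consumers weigh less than 1 in total.

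We claim that, for small $\delta$, every solution capturing both anchors satisfies

$$
CW\le2M+t. \tag{8}
$$

This is clear if $t\ge W_{N-1}+1$. Otherwise the site is not on one of the new edges, because $d(x_0,x_*)\to D_0+D_*$ as $\delta\to0$, and part 2 of Lemma 9 applies. Suppose the solution captures $A_c$, together with $i$ consumers of the first family and $l$ of the second, and no others. These are the nearest members of their families, so (3) gives

$$
z+\delta L(j,0)+\delta u_0i/q\le\delta v_0t,\qquad -z+\delta u_0l/q^2\le\delta v_*t. \tag{9}
$$

If $j\ge c$, adding these inequalities gives $t\ge W_c+i/q+l/q^2$. If $j<c$, we get $t\ge W_c+1$ as in the proof of Lemma 10. This proves (8).

Now let $0\le c<N$ and $1\le i,l<q$, and take

$$
t=W_c+i/q+l/q^2,\qquad x=[\,\delta(u_0l/q^2-v_*t),\ c\,].
$$

Both inequalities (9) hold with equality for $j=c$. By part 1 of Lemma 9, the solution captures the anchors and the corresponding $i+l$ added consumers. It also captures $a\in C_c$ provided that

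$$
u_0l/q^2+L(c,a)\le u_at .
$$

This holds because $L(c,a)\le u_aW_c$ and $(u_0-u_a)l/q^2\le1/q\le u_ai/q$.

So (8) is an equality for $N(q-1)^2\ge(m/32)(n/8)^2$ different numbers $t$. For large $M$ the corresponding values are efficient. If $p>1$, the function $\tau t-\bar\alpha(1+\delta t)^p$ is strictly concave, and each of these $t$ is its only maximiser for a suitable $\tau>0$. Taking $M$ large excludes the solutions that miss an anchor, as in Lemma 4, so the values are extreme. □

## 5 Attraction of shift type

Under attraction of shift type, a gain in quality extends the reach of all consumers by the same amount. The numbers $u_a$ then coincide and the counter is no longer available. We show that no other planar construction can replace it.

**Lemma 14** *Let $d$ be a planar distance, let $n\ge3$, and put $f_a=d(x_a,\cdot)+\lambda_a$ with real constants $\lambda_a$. As $x\in X$ and $t\in\mathbb R$ vary, there are at most*

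$$n(n-1)(n-2)+n+1\le n^3$$

*different sets $\{a:f_a(x)\le t\}$.*

**Proof.** We first pass to a network. For each such set $C\ne\emptyset,A$, choose a point $x_C$ with

$$
\max_{a\in C}f_a(x_C)<\min_{a\notin C}f_a(x_C).
$$

Join every $x_C$ to every $x_a$ by a nearly shortest polygonal path. The union is a finite connected plane graph $G$. If the paths are close enough to shortest, the strict inequalities also hold for distances in $G$. We work in $G$ from now on.

Subdivide $G$ so that all $x_a$ and $x_C$ are vertices and every $f_a$ is affine, with slope $\pm1$, on each edge. Perturb the $\lambda_a$ slightly so that the $f_a$ are pairwise different at every vertex. Then no three of them agree at any point, since two would have the same slope and agree at a vertex. The mediatrix $\mathrm{med}(a,b)=\{f_a=f_b\}$ consists of one interior point of each edge on which $f_a-f_b$ changes sign. By the triangle inequality,

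$$
f_a-f_b\ \text{ is nonincreasing along any shortest path towards }x_a. \tag{10}
$$

For $x\in\mathrm{med}(a,b)$, let $B(x)=\{e\in A:f_e(x)<f_a(x)\}$. We claim that $B(x)$ takes at most $2(n-2)$ values on each nonempty mediatrix.

By (10), the vertices with $f_a<f_b$ induce a connected subgraph, and so do those with $f_b<f_a$. The edges between them thus form a minimal cut, which is dual to a simple cycle. Hence there is a Jordan curve $\Gamma$ that meets $G$ exactly in $\mathrm{med}(a,b)$ and separates $\{f_a<f_b\}$ from $\{f_b<f_a\}$. To prove the claim, it suffices to show that the membership of a third consumer $e$ in $B(x)$ changes at most twice around $\Gamma$.

Suppose otherwise. Then there are points $y_1,y_2,y_3,y_4$ of the mediatrix, in this cyclic order, with $f_e<f_a=f_b$ at $y_1,y_3$ and $f_a=f_b<f_e$ at $y_2,y_4$.

By (10) and the finiteness of the mediatrix, shortest paths from $y_2$ and $y_4$ to $x_a$ lie in $\{f_a<f_b\}$, apart from their initial points. Their union contains a simple arc from $y_2$ to $y_4$ on one side of $\Gamma$. Shortest paths to $x_b$ give such an arc on the other side. The two arcs form a Jordan curve separating $y_1$ from $y_3$, and by (10) we have $\min\{f_a,f_b\}<f_e$ on this curve.

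On shortest paths from $y_1$ and $y_3$ to $x_e$, however, (10) gives $f_e<\min\{f_a,f_b\}$. These paths connect $y_1$ to $y_3$ without meeting the curve. This contradiction proves the claim.

Finally, fix $1\le r<n$. At points without ties, consider the set of the $r$ consumers with smallest $f_a$. As the point moves through $G$, this set changes only on passing some $x\in\mathrm{med}(a,b)$ with $|B(x)|=r-1$, where it switches between $B(x)\cup\{a\}$ and $B(x)\cup\{b\}$. Since $G$ is connected, the number of such sets is at most one more than the number of distinct pairs $(\{a,b\},B(x))$ with $|B(x)|=r-1$. Summing over $r$ and counting $\emptyset$ and $A$ gives at most

$$
\binom n2\,2(n-2)+(n-1)+2
$$

sets. □

We can now state the classification.

**Theorem 15** *Let $\mathcal A$ be regular and $n\ge3$. Let $E(n)$ be the largest number of efficient values over all instances with $n$ consumers, common attraction function $\mathcal A$, a planar distance and an arbitrary feasible set.*

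1. *If $\mathcal A$ is of shift type, then $\lfloor n/3\rfloor^3\le E(n)\le n^3$.*
2. *Otherwise $2^{n-2}\le E(n)\le2^n$.*

**Proof.** The lower bounds are Theorems 5 and 11, and the bound $2^n$ was noted in Section 2.

Let $\mathcal A$ be of shift type. By Lemma 2, each consumer is captured always, never, or exactly when $d(x_a,x)+\lambda_a\le g(\alpha)$, where $\Phi(\lambda_a)=\mu_a$. Apply Lemma 14 to the consumers of the last kind. If there are fewer than three of them, use the trivial bound 4. In either case there are at most $n^3$ captured sets, and hence at most $n^3$ efficient values. □

**Remark 16** For any regular attraction and a fixed quality, each consumer is captured always, never, or exactly within some radius $\rho_a$ of its site. Lemma 14 with $\lambda_a=-\rho_a$ then leaves at most $n^3$ captured sets. For a fixed site the captured sets are nested, so there are at most $n+1$. Both bounds apply to the instances of Theorem 11. The exponential growth there is entirely due to choosing location and quality together.
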